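# SUBGAME-PERFECT EQUILIBRIA IN UNDISCOUNTED MARKOV GAMES: ADDITIVE EXITS, FINITE MEMORY, AND REWARD POTENTIALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reward-potential Markov games with additive transitions can be solved by backward induction, one horizon at a time. We ask whether such games have equilibria that remain credible after every history and do not depend on the horizon. We prove that every finite $n$-player Markov game with additive transitions, arbitrary rewards, and publicly observed states and actions has a subgame-perfect $\epsilon$-equilibrium for the long-run average reward, for every $\epsilon>0$. The equilibrium uses finite memory and no correlation device. The same policies work for all sufficiently long horizons and all discount factors sufficiently close to one. Additivity is needed only for the probabilities of *leaving an end component*, and all other transition probabilities may depend arbitrarily on the joint action. If the transitions are fully additive and the rewards have a potential, then after every history play follows a deterministic policy forever with probability at least $1-\epsilon$. We give no bound on the size of the memory.

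## 1 INTRODUCTION

This paper concerns *additive transitions*, *long horizons*, and *credible threats*. We first recall what is known about each.

*Additive transitions* (Raghavan et al., 1985) are transitions in which the players act simultaneously and each contributes a separate term to the law of the next state. Our starting point is the manuscript [RPMG], which studies Markov games whose rewards form a potential game in every state. It shows that equilibria of these games are PPAD-hard to compute in general. With additive transitions, backward induction finds approximate equilibria efficiently, and deterministic finite-horizon equilibria exist. The resulting policies are built for one horizon or one discount factor.

*Long horizons* behave differently. Discounted Markov games have stationary equilibria (Fink, 1964), but under the average reward even a zero-sum game can require infinite memory (Blackwell & Ferguson, 1968). Approximate Nash equilibria exist for two players (Vieille, 2000), and recent preprints address more players (arXiv:2612.15000, arXiv:2612.40161). The closest result to ours is that of Flesch et al. (2007): games with additive transitions have average-reward Nash equilibria. Those equilibria are enforced by minmax punishments, which the punishers may have no reason to carry out.

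*Credible threats* are what subgame perfection requires. Under the average reward, subgame-perfect approximate equilibria are known for irreducible games (Sobel, 1971). They are also known for turn-based games with rewards only at absorbing states, provided the rewards are nonnegative (Flesch et al., 2010) or the transitions are deterministic (Kuipers et al., 2021). Kuipers et al. (2016) conjectured existence for all finite turn-based games. Brice et al. (2021) characterize the deterministic subgame-perfect equilibria of deterministic turn-based games, which need not exist. For general Borel payoffs, even randomized subgame-perfect approximate equilibria can fail to exist (Flesch et al., 2014).

**Outline of our contributions.** We address the following question.

$$\text{Do additive transitions guarantee approximate equilibria that are}\atop\text{subgame-perfect and independent of the horizon?}\qquad(\star)$$

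The answer is yes, for finite games with any number of players, simultaneous moves and arbitrary rewards. Finite memory suffices (Theorem 3.3). We prove this under a weaker assumption, *additive exits*, which also covers all irreducible games.

The reward potential is not needed for existence. Together with fully additive transitions, it removes almost all randomization (Theorem 3.4). Two classical examples show that the assumption on exits cannot be dropped and that some randomization must remain (Section 3.1).

## 2 PRELIMINARIES

**Notation.** We write $[n]=\{1,\dots,n\}$. The norm is the maximum norm, and inequalities between vectors hold coordinatewise. For a function $v$ on states, $\mathbb Pv(s,a)=\sum_t\mathbb P(t|s,a)v(t)$. Functions of joint actions are extended to distributions by taking expectations.

### 2.1 MARKOV GAMES

A Markov game $\Gamma$ has $n$ players, a finite state space $\mathcal S$, finite action sets $\mathcal A_i$, a transition kernel $\mathbb P(t|s,a)$, and rewards $r_i(s,a)\in[0,1]$. In each step the players choose actions simultaneously. Everyone then observes the joint action and the next state.

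### 2.2 POLICIES, VALUE FUNCTIONS, AND EQUILIBRIA

**Policies.** A policy maps histories to distributions over actions. Players randomize independently. A joint policy has *finite memory* if it is described by:

- finitely many *configurations*, each labelled with a state and a product distribution over joint actions;
- an initial configuration for each state;
- a deterministic rule giving the next configuration from the current one, the joint action and the next state.

**Value functions.** We evaluate a stream of rewards $(r_{i,k})_{k\ge1}$ in three ways:

$$\mathbb E\Big[\limsup_{H\to\infty}\frac1H\sum_{k\le H}r_{i,k}\Big],\qquad \mathbb E\Big[\frac1H\sum_{k\le H}r_{i,k}\Big],\qquad \mathbb E\Big[(1-\gamma)\sum_{k\geq1}\gamma^{k-1}r_{i,k}\Big].$$

These are the average, $H$-step and $\gamma$-discounted values.

**Definition 2.1.** *A joint policy is a uniform subgame-perfect $\epsilon$-equilibrium if there are $H_0$ and $\gamma_0<1$ with the following property. In the continuation game after any history, no unilateral change of policy gains more than $\epsilon$ in average value, in $H$-step value for any $H\ge H_0$, or in $\gamma$-discounted value for any $\gamma\in[\gamma_0,1)$.*

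The thresholds do not depend on the history, and deviations may use unlimited memory.

### 2.3 MARKOV GAMES WITH STRUCTURE

#### 2.3.1 STRUCTURED REWARDS

**Definition 2.2** ([RPMG]). *The game is a reward-potential Markov game (RPMG) if there is a function $\phi$ such that, for every $i$, the difference $r_i(s,a)-\phi(s,a)$ does not depend on $a_i$.*

#### 2.3.2 STRUCTURED TRANSITIONS

**Definition 2.3.** *The game has additive transitions if $\mathbb P(t|s,a)=\sum_ip_i(t|s,a_i)$ for some nonnegative functions $p_i$.*

A nonempty set $T\subseteq\mathcal S$ is an *end component* (de Alfaro, 1997) if every state of $T$ has a joint action that surely stays in $T$, and these joint actions make $T$ strongly connected. For example, every recurrent class of a stationary joint policy is an end component.

**Definition 2.4.** *The game has additive exits if for every end component $T$ there are nonnegative functions $p_i^T$ such that*

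$$\mathbb P(t|s,a)=\sum_{i\in[n]}p^T_i(t|s,a_i)\qquad\text{for all }s\in T,\ t\notin T\text{ and all }a.$$

#### 2.3.3 EXAMPLES

We have the inclusions

$$\text{turn-based}\subset\text{switching control}\subset\text{additive transitions}\subset\text{additive exits}.$$

The last class also contains every game in which the support of $\mathbb P(\cdot|s,a)$ does not depend on $a$. It contains every irreducible game, meaning one in which each deterministic stationary joint policy induces an irreducible chain. In both cases no end component can be left.

For a mixed example, let the players interact arbitrarily on a set of states among which all transition probabilities are positive. Let each action also carry its own additive risk of moving to an absorbing state. This game has additive exits, although its transitions can be non-additive at every non-absorbing state.

## 3 MAIN RESULTS

We first record what cannot be hoped for, and then state the existence theorems.

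### 3.1 IMPOSSIBILITY RESULTS

**Proposition 3.1** (after Blackwell & Ferguson, 1968). *There is a two-player RPMG with three states that has no finite-memory average-reward $\epsilon$-Nash equilibrium for any $\epsilon<1/4$.*

**Proof.** At the initial state, player 1 waits or stops, and player 2 chooses $L$ or $R$. Player 1 receives $1$ under $R$ and $0$ under $L$. Stopping leads to an absorbing state, where player 1 receives $1$ forever if $L$ was played and $0$ forever otherwise. Everywhere $r_2=1-r_1$, and $\phi=r_2$ is a potential.

Up to the reward in one step this is the Big Match, whose value is $1/2$. So player 1 receives at least $1/2-\epsilon$ in an $\epsilon$-equilibrium. Against a finite-memory policy, let player 2 choose $R$ exactly at the configurations where stopping has positive probability. Almost surely, either play is absorbed at reward $0$ for player 1, or $R$ is played finitely often. Player 2 therefore gains at least $1/2-\epsilon>\epsilon$. □

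**Proposition 3.2** (after Solan & Vieille, 2003). *There is a two-player RPMG with additive transitions that has no deterministic average-reward subgame-perfect $\epsilon$-equilibrium for any $\epsilon<1/3$.*

**Proof.** The players alternate, each choosing to continue or stop. The reward is $(0,1)$ until someone stops. Afterwards it is $(\frac13,\frac13)$ forever if player 1 stopped, and $(\frac23,\frac23)$ forever if player 2 did.

Suppose such an equilibrium exists. Player 1 never accepts endless play, so every subgame ends. Player 2 can secure $2/3$ on his turn, so every subgame that begins on his turn is ended by him. Hence player 1 never stops. Then player 2 gains $1/3$ by never stopping. □

### 3.2 MARKOV GAMES WITH ADDITIVE EXITS

**Theorem 3.3.** *Every finite Markov game with additive exits has, for every $\epsilon>0$, a finite-memory uniform subgame-perfect $\epsilon$-equilibrium.*

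**Overview of the proof.** The full proof is in Appendix C. It is an induction on the number of non-terminal states.

1. A *node* is a state together with a promised payoff vector. Making that state terminal gives a smaller game. Its equilibria are *links*, which lead from other nodes to the given one.
2. By compactness, links can be arranged in a loop. The loop is an equilibrium if no player can force play around it forever. A player cannot force play through a link along which his promise strictly increases.
3. For generic terminal payoffs, we obtain a suitable loop unless all links preserve a single vector $w$. We call such a vector *rigid*.
4. Given a rigid vector, additivity lets us replace each action that *may* end the game by one that *surely* ends it.
5. In the resulting game, promises can be restricted to a finite set of outcomes that the players can produce directly. A rigid outcome is enforced by punishments of finite length and by exits taken with small probability.

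Several ingredients have earlier sources. Building equilibria from continuation promises follows Abreu et al. (1990), and closing such a construction into a loop appears in Solan & Vieille (2001). Cycling through smaller games resembles Zielonka (1998). One-shot games with minmax continuation values are used by Solan & Vieille (2002). Finite punishments are due to Aumann & Shapley (1994), and small-probability threats appear in Solan & Vieille (2003).

**Properties of RPMGs.** Proposition 3.2 shows that the deterministic finite-horizon equilibria of [RPMG] have no subgame-perfect counterpart under the average reward. The next theorem shows that very little randomization restores them.

**Theorem 3.4.** *In a finite RPMG with additive transitions, the equilibrium of Theorem 3.3 can be chosen together with a deterministic finite-memory joint policy so that the following holds. After every history, with probability at least $1-\epsilon$, all subsequent equilibrium play follows the deterministic policy.*

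## 4 APPLICATIONS

### 4.1 ADVERSARIAL AND SWITCHING-CONTROL GAMES

Theorem 3.3 places no condition on rewards, so the following is immediate.

**Corollary 4.1.** *For every $\epsilon>0$, finite-memory uniform subgame-perfect $\epsilon$-equilibria exist in the adversarial RPMGs of [RPMG] with additive transitions, and in all finite switching-control games.*

The second class includes the turn-based games in the conjecture of Kuipers et al. (2016).

### 4.2 ONE COMPUTATION FOR ALL LONG HORIZONS

**Corollary 4.2.** *There is an algorithm that takes a finite game with additive exits and rational data, and a rational $\epsilon>0$, and returns a finite-memory uniform subgame-perfect $\epsilon$-equilibrium.*

**Proof.** Enumerate the finite-memory joint policies with rational probabilities. For each, compute the largest average-reward gain of any player from any configuration. By Fact B.1, this requires evaluating finitely many Markov chains. Stop when the gain is less than $\epsilon$. Uniformity then follows from Fact B.1.

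Appendix C.7 provides a policy whose gain is less than $\epsilon$. The gain is continuous in the probabilities while their supports are fixed, so the search terminates. □

## 5 CONCLUSIONS

Additivity of the exits from end components suffices for approximate equilibria that are credible, use finite memory, and serve all long horizons at once. With fully additive transitions, a reward potential makes them almost deterministic. The condition on exits cannot be omitted, but we do not claim that it is necessary in each individual game.

**Open problems.**

- How much memory is needed, and what is the complexity of finding the equilibrium? Our compactness argument bounds neither.
- Does Theorem 3.3 hold when players observe states but not actions?
- Which transition kernels guarantee finite-memory equilibria for all rewards?

## A A SHORT REMARK ON SIMULTANEOUS MOVES

An additive transition can be sampled by choosing a player at random and following his action. This does not make the game turn-based. The chosen player is not observed, so continuation play cannot depend on who he was. Moreover, rewards depend on all actions, and under additive exits the internal transitions can do so arbitrarily. Our induction therefore uses only public events. This is why it runs over the auxiliary games of Appendix C.1.

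## B BACKGROUND ON MDPS

**Fact B.1** (Puterman, 1994, Chapters 9–10; Gimbert, 2007). *In a finite Markov decision process (MDP), one deterministic stationary policy maximizes the average value from every state, among all randomized history-dependent policies. The optimal $H$-step and $\gamma$-discounted values converge to this maximum as $H\to\infty$ and $\gamma\to1$.*

Terminal payoffs and hitting probabilities are covered by adding absorbing states.

**Fact B.2** (Puterman, 1994). *Consider a finite Markov chain with rewards $r$.*

1. *A function with $\mathbb E f(\mathrm{next})\ge f$ is constant on each recurrent class.*
2. *If the average value is $g$ from every state, there is a function $\beta$ with $r-g+\mathbb E\beta(\mathrm{next})=\beta$.*

## C MISSING PROOFS

Fix a game $\Gamma$ with additive exits and a number $\eta\in(0,1]$. Put $B=[0,2]^n$. We prove both theorems together. The *potential case* means the hypotheses of Theorem 3.4.

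### C.1 TRUNCATIONS AND CONTROLLERS

A *truncation* $G$ of $\Gamma$ consists of:

- a set $S\subseteq\mathcal S$ of *live* states, and a payoff $z(t)\in B$ for each $t\notin S$;
- for each live $s$ and each player $i$, a nonempty set $M_i(s)\subseteq\mathcal A_i$ of *moves*, the other actions being *quits*;
- for each quit $q$, an integer *rank* and a payoff $z(q)\in B$.

Moves and quits are tagged with their state and owner. If somebody quits, play ends with the payoff of the highest-ranked quit. Otherwise the next state $t$ is drawn from $\mathbb P$, and play ends with payoff $z(t)$ if $t\notin S$. We call $G$ *sealed* if no joint move can lead outside $S$. A *node* is a pair $(s,w)\in S\times B$.

A *controller* for $G$ has finitely many configurations, each either halting or active. A *halting* configuration carries a node $(t,w)$, and reaching it ends play with payoff $w$. An *active* configuration $c$ carries:

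- a live state $s(c)$ and a *subsidy* $b(c)\in[0,\eta]^n$;
- a *main profile*, in which each player either randomizes over moves or surely plays one quit;
- at most one *tremble*: with a given probability, a given player plays a given action instead;
- a successor configuration at $t$, for every joint move and every live $t$.

In the potential case, we require all main profiles to be deterministic. An endless play is paid the upper long-run average of $r+b$.

Prescribed play must never contain two simultaneous quits of equal rank. If a unilateral deviation creates such a tie, the quit of the player who did not deviate prevails.

Let $U(c)\in B$ be the expected payoff from $c$ under prescribed play, and let $h(c)$ be the probability of halting. A *deviation* $\tau$ of player $j$ assigns him an action at each active configuration. Write $V^\tau(c)$ for his resulting payoff, $h^\tau(c)$ for the halting probability, and $D_j(c)=\max_\tau V^\tau(c)$. By Fact B.1, $D_j$ also bounds randomized history-dependent deviations, and $h\le\max_\tau h^\tau$.

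A *routine* is a finite set of active configurations with deterministic joint moves and no trembles, which under prescribed play is closed and irreducible and never ends. Its *value* is its long-run average of $r+b$.

### C.2 A CATALOG OF ROUTINES

Let $G$ be sealed, with $S\neq\emptyset$. Let $\ell_j(s)$ be the least $z_j(q)$ over quits $q$ of the other players at $s$, or $+\infty$ if there are none. Let $\Sigma_{-j}(s)$ be the set of product distributions over the other players' moves. In the potential case, restrict it to deterministic ones.

For $\lambda\in(0,1)$, define $v_j^\lambda:S\to[0,1]$ by the contraction equation

$$v_j^\lambda(s)=\min\Big\{\ell_j(s),\ \min_{\sigma\in\Sigma_{-j}(s)}\max_{a_j\in M_j(s)}f_j^\lambda(s,a_j,\sigma)\Big\},\qquad f_j^\lambda=\lambda r_j+(1-\lambda)\mathbb Pv_j^\lambda.\tag{1}$$

Every limit point $v$ of $v^\lambda$ as $\lambda\to0$ satisfies

$$v_j(s)\le\ell_j(s),\qquad v_j(s)\le\max_{a_j\in M_j(s)}\mathbb Pv_j(s,a_j,a_{-j})\quad\text{for all moves }a_{-j}.\tag{2}$$

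Bars denote the same objects with $\ell\equiv+\infty$. They depend only on the pair $(S,M)$, which we call the *arena*. By monotonicity, $v^\lambda\le\bar v^\lambda$.

Let $\sigma^\lambda(s)$ be a Nash equilibrium of the one-shot game with payoffs $\bar f^\lambda(s,\cdot)$ on joint moves. In the potential case this game has the potential

$$\lambda\phi(s,a)+(1-\lambda)\sum_i\sum_{t\in S}p_i(t|s,a_i)\,\bar v_i^\lambda(t),$$

as in Lemma D.1 of [RPMG], and we take $\sigma^\lambda(s)$ deterministic. In either case,

$$\bar f^\lambda(s,\sigma^\lambda)\ge\bar v^\lambda(s).\tag{3}$$

There are finitely many arenas. Fix a sequence $\Lambda$ of values $\lambda\to0$ along which $\bar v^\lambda\to\bar v$ and $\sigma^\lambda\to\sigma$ in all of them.

**Lemma C.1.** *There is a finite set $\mathcal R\subset B$, any two elements of which differ in every coordinate, such that every arena has a routine of value $g\in\mathcal R$ and a state $s$ with $g\ge\bar v(s)$.*

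**Proof.** Fix an arena. In the limit, $\sigma(s)$ is an equilibrium of the game with payoffs $\mathbb P\bar v(s,\cdot)$, and $\mathbb P\bar v(s,\sigma)\ge\bar v(s)$. Choose $\lambda\in\Lambda$ so small that $\|\bar v^\lambda-\bar v\|\le\eta/4$ and, at every state:

- every action used by $\sigma$ is used by $\sigma^\lambda$;
- every action used by $\sigma^\lambda$ is a best reply to $\sigma$ in the limit game.

Let $W=\{s:\mathbb P\bar v(s,\sigma^\lambda)\ge\bar v(s)\}$. Play $\sigma^\lambda$ on $W$ and $\sigma$ elsewhere, and let $T$ be a recurrent class of this policy. Then $T$ is an end component, $\sigma$ stays in $T$, and $\bar v$ equals a constant $\xi$ on $T$ by Fact B.2.

Fix $s\in T$. Since exits are additive, every joint move satisfies

$$\mathbb P\bar v_j(s,a)-\xi_j=\sum_id_j(a_i),\qquad d_j(a_i)=\sum_{t\in S\setminus T}p_i^T(t|s,a_i)\big(\bar v_j(t)-\xi_j\big).$$

Actions used by $\sigma$ have $p_i^T=0$, and hence $d_j=0$. The best-reply conditions therefore give $d_j(a_j)\le0$ for all moves of $j$, with equality for those used by $\sigma^\lambda$. For $i\ne j$, apply (2) with any move $a_i$ and with the remaining opponents playing in the support of $\sigma$. This gives $d_j(a_i)\ge0$. Thus $s\in W$, and $T$ is closed under $\sigma^\lambda$.

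For each $s\in T$, approximate $\sigma^\lambda(s)$ by a rational distribution on its support for which (3) holds up to $\lambda\eta/4$. Realize this distribution by a cyclic list of joint moves, advanced at each visit to $s$. The state and the list positions form a finite Markov chain. Take a recurrent class as the routine.

Let $g^0$ and $\omega$ be its long-run averages of $r$ and $\bar v^\lambda$. Averaging the approximate inequality (3) gives, in each coordinate,

$$\lambda g_j^0+(1-\lambda)\omega_j\ge\omega_j-\lambda\eta/4.$$

So $g_j^0\ge\xi_j-\eta/2$. Add a constant subsidy from $[\eta/2,\eta]^n$. Choosing these subsidies generically makes the values for different arenas differ in every coordinate. □

**Definition C.2.** *A controller is $\epsilon$-good if:*

- **(G1)** *$D_j(c)\le U_j(c)+\epsilon$ for all $j$ and $c$;*
- **(G2)** *every recurrent class of active configurations under prescribed play is a routine with value in $\mathcal R$;*
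- **(G3)** *from every configuration, under prescribed play, a tremble ever occurs with probability at most $\epsilon$.*

*A truncation is solvable if, for every $\epsilon>0$, it has an $\epsilon$-good controller with no halting configurations and with a configuration at every live state.*

**Theorem C.3.** *Every truncation is solvable.*

Sections C.3–C.6 prove this theorem.

### C.3 LINKS AND LOOPS

An *$\epsilon$-link* from a node $x=(s,u)$ to a node $y$ is an $\epsilon$-good controller whose halting configurations all carry $y$, together with an active *start* $c_0$ at $s$ satisfying $\|U(c_0)-u\|\le\epsilon$. A link need not ever halt. We write $x\rightsquigarrow y$, and call $x$ a *predecessor* of $y$, if such links exist for every $\epsilon>0$.

**Gluing.** Take an $\epsilon$-good controller, and replace some halting configurations by the starts of $\epsilon$-links from their nodes. Prescribed payoffs change by at most $\epsilon$, and deviation payoffs increase by at most $2\epsilon$. Tremble probabilities at most add, and no new recurrent class appears. The result is $4\epsilon$-good. Hence $\rightsquigarrow$ is transitive.

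**Limits.** Changing terminal and halting payoffs by at most $\epsilon$ changes $U$ and $D$ by at most $\epsilon$. Hence $\rightsquigarrow$ is a closed relation. Likewise, solvability is preserved under limits of the payoffs $z$.

A link *$\theta$-blocks* player $j$ if $h^\tau(c_0)\le1-\theta$ for all his deviations $\tau$. A chain of glued links $\theta$-blocks $j$ whenever one of them does.

**Lemma C.4** (Closing a loop). *Let $x=(s,w)$ and $\theta>0$. Suppose that for every $\epsilon>0$ there is an $\epsilon$-link from $x$ to $x$ with $h(c_0)\le1-\theta$ such that every deviation $\tau$ of every player $j$ satisfies*

$$h^\tau(c_0)<1,\qquad V^\tau(c_0)-w_j\le\epsilon\,\big(1-h^\tau(c_0)\big).\tag{4}$$

*Then $G$ is solvable. In particular, this holds if for arbitrarily small $\epsilon$ some $\epsilon$-link from $x$ to $x$ $\theta$-blocks all players.*

**Proof.** Redirect all halting configurations to $c_0$, and mark the new payoffs with primes. Long-run averages ignore finite prefixes, so

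$$U'(c)=U(c)+h(c)\big(U'(c_0)-w\big),\qquad V'^\tau(c)=V^\tau(c)+h^\tau(c)\big(V'^\tau(c_0)-w_j\big).$$

Taking $c=c_0$ gives $\|U'(c_0)-w\|\le\epsilon/\theta$ and $V'^\tau(c_0)\le w_j+\epsilon$. So no deviation gains more than $2\epsilon+\epsilon/\theta$ from any configuration.

Prescribed play is redirected at most $1/\theta$ times in expectation. Therefore no new recurrent class appears, and a tremble occurs with probability at most $\epsilon+\epsilon/\theta$. The successors of $c_0$ supply configurations at all live states.

For the last assertion, note that $V^\tau(c_0)-w_j\le2\epsilon\le(2\epsilon/\theta)(1-h^\tau(c_0))$. □

**Lemma C.5** (Increasing promises block). *If $w_j\ge u_j+\Delta$ with $\Delta>0$, and $\epsilon\le\Delta/4$, then every $\epsilon$-link from $(s,u)$ to $(t,w)$ $(\Delta/4)$-blocks $j$.*

**Proof.** Payoffs lie in $[0,2]$. Hence $w_j-2(1-h^\tau(c_0))\le V^\tau(c_0)\le u_j+2\epsilon$. □

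**Lemma C.6** (One step). *Let $s$ be live, and let $w(t)\in B$ be given for each live $t$. There is a controller with $D=U$ and no tremble that has one active configuration, at $s$, and halts at $(t,w(t))$ on reaching $t$.*

**Proof.** Start with a Nash equilibrium of this one-shot game restricted to moves. In the potential case its payoffs are additive in the actions, so it has a deterministic equilibrium.

Process the ranks in increasing order. If some player $j$ has a quit of the current rank that pays him strictly more than the current profile, choose one such player. Replace his action by his best quit of that rank.

After each rank, no player gains by a move or by a quit of at most that rank. This is clear if there was no replacement. Otherwise, the lower options of $j$ pay at most his old payoff, and he chose his best quit of the current rank. No other player can override that quit without a higher rank. □

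### C.4 SETTING UP THE INDUCTION

We use induction on $|S|$. The case $S=\emptyset$ is trivial. Assume from now on that $S\ne\emptyset$ and that all truncations with fewer live states are solvable.

**Lemma C.7.** *Every node has a predecessor at every live state. Moreover, there is a nonempty closed set $X$ of nodes such that, for every $y\in X$, the set of predecessors of $y$ is exactly $X$.*

**Proof.** Let $y=(s,w)$. Make $s$ terminal with payoff $w$. Good controllers for this smaller truncation are good controllers for $G$ that halt at $y$. By compactness, $y$ has a predecessor $(t,u(t))$ at each live $t\ne s$. For a predecessor at $s$, apply Lemma C.6 with these vectors and with $w$ at $s$, and glue.

By compactness and Zorn's lemma, there is a minimal nonempty closed set $X$ that contains all predecessors of its elements. The predecessors of any $y\in X$ form a subset with the same properties, so they form all of $X$. □

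Call $G$ *connected* if every live state has a joint move that surely stays in $S$, and these joint moves make $S$ strongly connected.

**Lemma C.8.** *If $G$ is not connected, it is solvable.*

**Proof.** Let $\theta$ be the least positive transition probability. If no joint move at $s$ surely stays in $S$, then every link starting at $s$ $\theta$-blocks everyone. If $t$ cannot be reached from $s$ by such joint moves, then every link from a node at $s$ to a node at $t$ $\theta$-blocks everyone. In both cases, apply Lemma C.4 to a loop in $X$. □

Assume now that $G$ is connected. Then $S$ is an end component of $\Gamma$. For a move $e$ of player $i$ at $s$, put

$$m(e)=\sum_{t\notin S}p_i^S(t|s,e),\qquad \zeta(e)=\frac1{m(e)}\sum_{t\notin S}p_i^S(t|s,e)\,z(t)\quad\text{if }m(e)>0.$$

The move is *leaky* if $m(e)>0$ and *quiet* otherwise. Every player has a quiet move at every live state. A player *exits* if he quits or plays a leaky move.

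By additivity, we may regard a joint move as ending play *through* each of its leaky moves $e$ with probability $m(e)$ and conditional payoff $\zeta(e)$. If player $j$'s continuation payoff is $w_j$ at every live state, a joint move $a$ pays him

$$w_j+\sum_{i:\ a_i\text{ leaky}}m(a_i)\big(\zeta_j(a_i)-w_j\big).\tag{5}$$

Let $O$ consist of $\mathcal R$, the quit payoffs $z(q)$, and the vectors $\zeta(e)$. Call $G$ *generic* if any two distinct vectors in $O$ differ in every coordinate.

Each vector in $O$ is either a constant from $\mathcal R$ or a fixed convex combination of the payoffs $z$. Two such expressions are either identical or differ in every coordinate for almost all $z$. Since solvability is preserved under limits, it suffices to treat generic $G$.

Call a vector $w$ *rigid* if, for every live $s$, the set of predecessors of $(s,w)$ is exactly $S\times\{w\}$.

**Lemma C.9.** *Suppose $G$ is not solvable and $w$ is rigid. Then $z_j(q)\le w_j$ for every quit $q$ of player $j$, and $\zeta_j(e)\le w_j$ for every leaky move $e$ of player $j$.*

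**Proof.** Apply Lemma C.6 at a live state $s$ with constant continuation $w$. By (5), we can start from the deterministic equilibrium in which a player uses a leaky move only if it is strictly profitable. Glue links from the nodes $(t,w)$ to $(s,w)$. By rigidity, the one-step payoff is $w$, so we obtain links from $(s,w)$ to itself.

If two players exit in the final profile, these links block everyone with a fixed $\theta>0$. This contradicts Lemma C.4. If exactly one player exits, then only he ever departed from a quiet move. Each of his changes strictly increased his payoff, so the payoff is not $w$.

Hence nobody exits. The equilibrium conditions are then the claimed inequalities at $s$. □

### C.5 SEALED TRUNCATIONS

Let $G$ be sealed, connected and generic. Let $v$ be the limit of $v^\lambda$ along a subsequence of $\Lambda$, and take all $\lambda$ from this subsequence. Then $v\le\bar v$. Put $\alpha_\lambda=\|v^\lambda-v\|$.

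**Lemma C.10.** *If $(t,u)\rightsquigarrow(s_0,w)$ and $w\ge v(s_0)$, then $u\ge v(t)$.*

**Proof.** Fix a player $j$ and an $\epsilon$-link between these nodes. Player $j$ faces a finite MDP, in which we treat a terminal or halting payoff as a reward repeated forever.

*The general case.* We claim that $F(c)=v_j^\lambda(s(c))-\alpha_\lambda$ is a subsolution of the Bellman equation with discount factor $1-\lambda$. If an opponent quits at $s$ and $j$ plays a move, then $j$ receives at least $\ell_j(s)\ge v_j^\lambda(s)$. Conditional on no quit, the opponents play an element of $\Sigma_{-j}(s)$, against which $j$ has a move with $f_j^\lambda\ge v_j^\lambda(s)$. Halting pays $w_j\ge v_j^\lambda(s_0)-\alpha_\lambda$, and subsidies are nonnegative. This proves the claim.

So the optimal discounted value is at least $F$. Fact B.1 gives $D_j(c_0)\ge v_j(t)$, and hence $u_j\ge v_j(t)-2\epsilon$.

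*The potential case.* At each configuration, let $j$ play a move that maximizes $f_j^\lambda$ against the opponents' main profile. If that profile contains a quit, use any profile of moves in its place.

Transitions are additive and $f_j^\lambda\to\mathbb Pv_j$. So, for small $\lambda$, his move maximizes $\sum_{t'}p_j(t'|s,\cdot)v_j(t')$. By (2), $\mathbb Pv_j\ge v_j(s)$ whatever moves the opponents make. Thus $v_j$ of the current state, continued by the final payoff when play ends, is a bounded submartingale. It is constant on each recurrent class.

In a recurrent class of active configurations nobody quits, and each tremble has probability at most $\epsilon$. So $\mathbb E f_j^\lambda\ge v_j^\lambda(s)-\epsilon$ at each step. Averaging shows that the class pays at least its value of $v_j$ minus $\alpha_\lambda+\epsilon/\lambda$. Therefore

$$u_j+2\epsilon\ge D_j(c_0)\ge v_j(t)-\alpha_\lambda-\epsilon/\lambda.$$

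Let $\epsilon\to0$, and then $\lambda\to0$. □

An *outcome* is a quit payoff, or an element of $\mathcal R$ that is the value of a routine in $G$.

**Lemma C.11.** *If $G$ is not solvable, there is a rigid outcome $w$ with $w\ge v(t)$ for all live $t$.*

**Proof.** Let $N$ be the finite set of nodes $(s,o)$ in which $o$ is an outcome and $o\ge v(s)$. It is nonempty by Lemma C.1.

*Claim: if $y=(s,w)\in N$ has a predecessor $(t,u)$ with $u\ne w$, then it has a predecessor in $N$ whose vector is not $w$.*

For small $\epsilon$, an $\epsilon$-link from $(t,u)$ to $y$ has $\|U(c_0)-w\|>2\epsilon$. By (G3), with positive probability no tremble occurs and the payoff differs from $w$. Since $G$ is sealed, such a play almost surely ends by a quit of a main profile or enters a routine. In both cases, some configuration has payoff within $2\epsilon$ of an outcome $o\ne w$. There are finitely many states and outcomes, so some $(t',o)$ with $o\neq w$ is a predecessor of $y$. It lies in $N$ by Lemma C.10. This proves the claim.

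By the claim and Lemmas C.7 and C.10, every node of $N$ has a predecessor in $N$. Let $Y$ be a minimal nonempty subset of $N$ containing all predecessors in $N$ of its elements. As in Lemma C.7, $x\rightsquigarrow y$ for all $x,y\in Y$.

Suppose two nodes $x,y\in Y$ have different vectors. By genericity, they differ in every coordinate. By Lemma C.5, each player is blocked on one half of the loop $x\rightsquigarrow y\rightsquigarrow x$. Then $G$ is solvable, a contradiction.

So all nodes of $Y$ have the same vector $w$, and by the claim so do all their predecessors. Lemmas C.7 and C.10 now give $Y=S\times\{w\}$. □

**Proposition C.12.** *$G$ is solvable.*

**Proof.** Suppose not, and take $w$ from Lemma C.11. Given $\epsilon\in(0,1)$, choose $\lambda$ with $\alpha_\lambda\le\epsilon$. Then $v_j^\lambda(t)\le w_j+\epsilon$ for all $j$ and $t$. We construct a $6\epsilon$-good controller without halting configurations.

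*Normal play.* If $w=z(q)$, let $s^*$ be the state of $q$. Otherwise let $s^*$ be the state of one configuration of a routine with value $w$. By connectedness, some deterministic stationary choice of joint moves reaches $s^*$ almost surely from every state. The players follow it. At $s^*$, either the owner of $q$ plays $q$ while the others play moves, or the players enter the routine and remain in it. Normal play pays $w$ from each of its configurations.

After a transition of probability zero, normal play restarts. After a joint move that differs from the prescription, the deviator $j$ of least index is punished instead.

*Punishment of $j$.* It lasts at most $L$ steps, has no subsidies, and ignores the actions played. At a state $s$ there are two cases.

- If $v_j^\lambda(s)=\ell_j(s)$, the main profile is any joint move. With probability $\epsilon$, the owner of a quit attaining $\ell_j(s)$ trembles to it. Normal play then restarts. Call this a *threat configuration*.
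- Otherwise, the opponents play a minimizer in (1), and $j$ plays any fixed move. Normal play restarts after the $L$-th step.

From any configuration, prescribed play meets at most one threat configuration. So (G2) and (G3) hold, and $\|U-w\|\le2\epsilon$.

*Deviations.* Fix a deviation of $j$, and start in normal play or in a punishment of $j$. Play then stays among these configurations. If it ends, $j$ receives at most $w_j+\epsilon$. For his own quits this is Lemma C.9. The prescribed quit pays $w_j$, and a threat pays $v_j^\lambda(s)$.

Consider next a recurrent class. It contains no threat configuration, since play can end there. On normal configurations, take $\beta$ from Fact B.2 for the rewards $r_j+b_j$ under normal play. On punishment configurations, put $\beta=(1-\lambda)v_j^\lambda(s)/\lambda$. Then

$$\mathbb E\big[r_j+b_j-w_j+\beta(\mathrm{next})\big]-\beta(c)\le\epsilon$$

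at every configuration $c$ of the class, with two kinds of exception: normal steps where $j$ deviates, and last steps of punishments. Indeed, the left side is zero at the other normal steps. At the other punishment steps it is at most $v_j^\lambda(s)-w_j$, by (1).

At exceptional steps the left side is bounded by a constant $C$ independent of $L$. Every punishment in the class lasts exactly $L$ steps, so exceptional steps have frequency at most $2/L$. Averaging, the class pays $j$ at most $w_j+\epsilon+2C/L$. For large $L$, this is at most $w_j+2\epsilon$.

Finally, start in a punishment of another player. Within $L$ steps, normal play restarts, or $j$ quits, or a tremble of probability at most $\epsilon$ ends play. Hence $D_j\le w_j+4\epsilon$ at every configuration. The controller is $6\epsilon$-good, so $G$ is solvable. □

Together with Lemma C.8 and the reduction to generic payoffs, this solves every sealed truncation with $|S|$ live states.

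### C.6 TRUNCATIONS WITH LEAKY MOVES

Let $G$ be connected and generic, with at least one leaky move. Suppose, for a contradiction, that $G$ is not solvable.

**Lemma C.13.** *There is a rigid vector.*

**Proof.** Take $X$ from Lemma C.7. It suffices to show that all nodes of $X$ have the same vector. Suppose instead that $x=(s,u)$ and $y=(t,w)$ lie in $X$, with $u\ne w$.

Let $I$ be the set of players whose coordinate is constant on $X$, and call these constants $\xi_i$. Then $I\ne[n]$. For each $j\notin I$, choose $x_j,y_j\in X$ such that coordinate $j$ is strictly larger at $y_j$. By Lemma C.5, accurate links from $x_j$ to $y_j$ block $j$. If $I$ were empty, a loop through all these pairs would solve $G$. So $I\ne\emptyset$.

*Step 1: how links end.* Take $\epsilon$-links from $x$ to $y$, with $\epsilon\to0$. Let $\alpha(\epsilon)$ be the maximum of $|U_i(c)-\xi_i|$ over $i\in I$ and all configurations $c$ of the link. Then $\alpha(\epsilon)\to0$. Otherwise a limit of configurations would give a predecessor of $y$ outside $X$.

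By genericity, at most one vector $o^*\in O$ has $o_i^*=\xi_i$ for all $i\in I$. A routine value, or the payoff of the highest quit in a main profile, is within $2\epsilon$ of some $U(c)$. So for small $\epsilon$ it equals $o^*$.

Pass to a subsequence along which the probability of ending through each leaky move $e$ converges to some $\mu(e)$. By (G3), for some $\nu\ge0$ we obtain a convex combination

$$u=\sum_e\mu(e)\zeta(e)+\nu o^*+\Big(1-\nu-\sum_e\mu(e)\Big)w,\tag{6}$$

where $\nu=0$ if $o^*$ does not exist. In particular,

$$\sum_e\mu(e)\big(\zeta_i(e)-\xi_i\big)=0\qquad(i\in I).\tag{7}$$

If $i\in I$ owns $e$ and $\mu(e)>0$, then $\zeta_i(e)\ge\xi_i$. To see this, let $i$ play a quiet move the first time he would play $e$, and comply otherwise. If an opponent quits at that step, nothing changes. If not, by (5) he gains at least $m(e)(\xi_i-\zeta_i(e))-2\alpha(\epsilon)$. This second event is at least as likely as ending through $e$. So $\zeta_i(e)<\xi_i$ would contradict (G1) for small $\epsilon$.

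*Step 2: a common threat.* Suppose all moves with $\mu(e)>0$ belong to a single player $i\in I$, allowing $\mu=0$. By Step 1 and (7), each of them has $\zeta_i(e)=\xi_i$. By genericity their vectors $\zeta(e)$ coincide, and by (7) they equal $o^*$. Since $u\ne w$, (6) then shows that $o^*$ exists and that $u$ is strictly closer to it than $w$ is.

This cannot happen both for links from $x$ to $y$ and for links from $y$ to $x$. Exchange $x$ and $y$ if necessary, and write $E_{-i}$ for the leaky moves of players other than $i$. Using Step 1 and (7) again, we obtain

$$\sum_{e\in E_{-i}}\mu(e)>0,\qquad\sum_{e\in E_{-i}}\mu(e)\big(\zeta_i(e)-\xi_i\big)\le0\qquad(i\in I).\tag{8}$$

*Step 3: the loop.* Fix one node of $X$ at each live state. For each $e$ with $\mu(e)>0$, let $K_e$ be the controller of Lemma C.6 at the state of $e$, with these nodes as continuations. By gluing, its state and payoff form a node of $X$.

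Let $J$ be the set of $i\in I$ such that no player other than $i$ exits with positive probability in any $K_e$. For small $\delta>0$, we add trembles as follows.

- If $J=\emptyset$, add none.
- If $J\ne\emptyset$ and nobody exits in any $K_e$, add to each $K_e$ a tremble to $e$ with probability $\delta\mu(e)/m(e)$.
- Otherwise $J=\{i\}$, where $i$ is the only player who exits. Add those trembles only for $e\in E_{-i}$.

A trembling player always uses only quiet moves in his main action.

Use $\delta^2$-links to build a link from $x$ to $x$ that passes from $x_j$ to $y_j$ for each $j\notin I$, and passes once through each $K_e$. All halting nodes of $K_e$ are linked to the next node of the loop. The number of pieces does not depend on $\delta$, so the result is an $O(\delta)$-link.

It $\theta$-blocks every $j\notin J$, for some $\theta>0$ independent of $\delta$. For $j\notin I$ this is Lemma C.5. For $j\in I\setminus J$, another player exits in some $K_e$. So (4) holds for these players with error $O(\delta)$. Since $I\neq[n]$, also $h(c_0)\le1-\theta$.

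Now take $i\in J$ and a deviation $\tau$, and abbreviate $h^\tau=h^\tau(c_0)$. By (8), the opponents' trembles give $1-h^\tau\ge\kappa\delta$ for a constant $\kappa>0$.

Each piece of the loop starts and halts at nodes whose coordinate $i$ is $\xi_i$. Evaluate a piece by paying him $\xi_i$ when it halts. A $\delta^2$-link then pays at most $\xi_i+2\delta^2$, and $K_e$ without its tremble pays at most $\xi_i$. By (5), an opponent's tremble to $e$ adds $\delta\mu(e)(\zeta_i(e)-\xi_i)$ if $i$ plays a move, and nothing if he quits.

Let $\rho_e$ be the probability that $K_e$ is reached and $i$ plays a move there. Then $h^\tau\le\rho_e\le1$. Summing over the pieces and using (8),

$$V^\tau(c_0)-\xi_i\ \le\ O(\delta^2)+\delta\sum_{e\in E_{-i}}\rho_e\,\mu(e)\big(\zeta_i(e)-\xi_i\big)\ \le\ O(\delta^2)+2\delta(1-h^\tau).$$

Since $1-h^\tau\ge\kappa\delta$, the right side is $O(\delta)(1-h^\tau)$. So (4) holds for all players with error $O(\delta)$. By Lemma C.4, $G$ is solvable, a contradiction. □

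**Completing the proof of Theorem C.3.** Let $w$ be rigid. Form a truncation $G^w$ by turning every leaky move $e$ into a quit with payoff

$$z(e)=w+m(e)\big(\zeta(e)-w\big)\in B.$$

Give all new quits the same rank, below all old ranks. Then $G^w$ is sealed, so it is solvable by Section C.5.

Take an $\epsilon$-good controller for $G^w$ with no halting configurations, and use it in $G$. When a joint move contains a leaky move and the next state $t$ is live, halt at $(t,w)$.

Prescribed joint actions contain at most one leaky move, because the new quits have equal rank. So by (5), prescribed payoffs are unchanged. The payoff of a deviator $j$ changes only when no old quit is played and he plays a leaky move $e'$ while another player plays a leaky move $e$. In $G^w$ the tie rule pays him $z_j(e)$. In $G$ he receives

$$z_j(e)+m(e')\big(\zeta_j(e')-w_j\big)\le z_j(e),$$

by (5) and Lemma C.9. The controller is therefore $\epsilon$-good in $G$.

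It halts only after a leaky move. So under any deviation it halts with probability at most $1-\theta$, where $\theta$ is the least positive $m(e)$.

Fix a live state $s$, start at a configuration at $s$, and glue $\epsilon$-links from the nodes $(t,w)$ to $(s,w)$. As $\epsilon\to0$, every limit point of the starting payoffs gives a predecessor of $(s,w)$, and so equals $w$. We obtain arbitrarily accurate links from $(s,w)$ to itself that $\theta$-block everyone. By Lemma C.4, $G$ is solvable. This contradiction completes the induction. □

### C.7 PROOFS OF THEOREMS 3.3 AND 3.4

Let $\eta=\min\{1,\epsilon/3\}$. The game $\Gamma$ is itself a truncation, with all states live and no quits. By Theorem C.3, it has an $\eta$-good controller without halting configurations. This is a finite-memory joint policy.

Remove the subsidies, which lie in $[0,\eta]^n$. No player then gains more than $2\eta$ in average value from any configuration.

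Each player faces a finite MDP on the configurations. By Fact B.1, his optimal and his prescribed $H$-step and discounted values converge to the corresponding average values. There are finitely many players and configurations. Hence there are $H_0$ and $\gamma_0$ beyond which no gain exceeds $3\eta\le\epsilon$. Every history leads to a configuration, which proves Theorem 3.3.

In the potential case, every main profile is deterministic. Removing the trembles gives a deterministic finite-memory joint policy. By (G3), after every history the equilibrium follows this policy forever with probability at least $1-\eta$. This proves Theorem 3.4. □
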